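# Certain Answers under Cardinality Repairs: A Trichotomy for All Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A *cardinality repair* of an inconsistent database restores consistency by deleting as few tuples as possible. A query is *certain* if it holds in every such repair. We determine the data complexity of certainty for every self-join-free conjunctive query and every set of functional dependencies (FDs). The problem is in P, coNP-complete, or $\Theta_2^p$-complete, and the case can be recognized in polynomial time. The same criterion applies to weighted tuples, with $\Delta_2^p$ in place of $\Theta_2^p$. This extends the P versus coNP-complete dichotomy of Koutris and Wijsen from primary keys to arbitrary FDs. We also classify certifiable robustness of $k$-Nearest Neighbor classifiers under cardinality repairs. For each FD schema, that problem is in P, equivalent to bipartite Exact Matching, or $\Theta_2^p$-complete.

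## 1 Introduction

Data that feeds a query or a learning algorithm often violates its integrity constraints. It can usually be cleaned in many ways, and a conclusion deserves trust when it does not depend on the choice. This principle underlies both consistent query answering [2] and certifiable robustness of classifiers [5, 10].

Two notions of cleaning by deletion are standard. A *subset repair* is an inclusion-maximal consistent subset of the data. A *cardinality repair* is a consistent subset of maximum size. The second notion describes the possible outputs of a cleaning procedure that minimizes the number of deletions.

**Example 1.** In a relation $\mathrm{Desk}(\text{employee},\text{desk})$, let each attribute determine the other. The instance $\{(\text{Ann},1),(\text{Ann},2),(\text{Bob},1)\}$ has the subset repairs $\{(\text{Ann},1)\}$ and $\{(\text{Ann},2),(\text{Bob},1)\}$. Only the second is a cardinality repair. So "Bob has a desk" is certain under cardinality repairs, but not under subset repairs.

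With one primary key per relation the two notions coincide, and Koutris and Wijsen [12] classified all self-join-free conjunctive queries. For arbitrary FDs, Livshits, Kimelfeld and Roy [15] classified the problem of computing *one* cardinality repair. Fan and Koutris [5] classified robustness of $k$-Nearest Neighbors ($k$-NN) over the subset repairs of *one* table. In this paper we handle joins and arbitrary FDs together.

***Our Contribution.***

- We prove a trichotomy for certainty under cardinality repairs, covering all FD sets and all self-join-free conjunctive queries (Section 4). To our knowledge, no earlier publication locates the polynomial-time boundary of certainty in this generality, for either notion of repair.
- We give an algorithm for the tractable cases (Section 5). They include cyclic interactions between relations with two keys, which we resolve by one global matching computation.
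- We prove matching lower bounds (Section 6). In particular, when the FDs of a relation make an optimal repair hard to compute, every query that can distinguish the repairs of that relation is $\Theta_2^p$-complete.
- We classify robustness of $k$-NN under cardinality repairs, both for a single table and, for $k=1$, for training sets defined by joins (Section 7).

## 2 Related Work

***Consistent Query Answering.*** For primary keys and self-join-free queries, the attack graph separates P from coNP-complete [12]. We generalize this graph and call the algorithm of [12] as a subroutine. Lemmas 9 and 11, and the valuations in Proposition 12, adapt ideas from that paper. First-order rewritability has been characterized for multiple keys [13] and for unary foreign keys [9]. Other work treats special classes of self-joins [11, 19], combined complexity [8], and the counting of subset repairs under FDs [3, 16].

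***Cardinality Repairs.*** Lopatenko and Bertossi [17] showed that certainty under cardinality repairs can be $\Theta_2^p$-complete for denial constraints. Afrati and Kolaitis [1] studied repair checking. The dichotomy of [15] for computing an optimal repair rests on three simplification rules. Our layers reformulate these rules, and the weight computation in Lemma 8 is the algorithm of [15]. We need a stronger form of their hardness result, which we prove directly.

***Certifiable Robustness.*** Karlaš et al. [10] studied certain predictions of $k$-NN. Under subset repairs, the problem is in P if the FDs are equivalent to a set whose left-hand sides form a chain (an *lhs chain*), and it is coNP-complete otherwise [5]. Our connection to Exact Matching [20] is in the spirit of the work on top-$k$ perfect matchings in [4].

## 3 Preliminaries

***Functional Dependencies.*** Each relation has a nonempty attribute set $U$ and an FD set $\Sigma$. We write $X^+$ for the closure of $X\subseteq U$, and call $X$ *closed* if $X^+=X$. Two facts of the relation *conflict* if together they violate $\Sigma$. This happens exactly when the set of attributes on which they agree is not closed.

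***Repairs.*** Facts carry positive integer weights. An *optimal repair* is a conflict-free subset of maximum weight. With unit weights, this is a cardinality repair. Optimal repairs are inclusion-maximal, and different relations are repaired independently.

***Queries.*** A *query* is a Boolean conjunctive query in which no relation name occurs twice. Constants and repeated variables are allowed. We identify an atom with its relation name. An *embedding* of $q$ in a database $D$ is a valuation $\theta$ with $\theta(q)\subseteq D$. Two variables are *adjacent* if they occur in a common atom.

A variable is *private* if it occurs only once in $q$, and we also call its attribute private. Let $J_R$ be the set of non-private attributes of the atom $R$. A value is *fresh* if it occurs in only one column of the database and does not occur in $q$. We will use two observations.

- A fact that agrees with $\theta(R)$ on $J_R$ can replace $\theta(R)$ in an embedding.
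- A fact with a fresh value in $J_R$ occurs in no embedding.

### 3.1 Problem Definitions

Fix a query $q$ and an FD set for each of its relations.

**Definition 2.** $\mathrm{C\text{-}CERT}(q)$ asks whether every cardinality repair of a given database satisfies $q$. $\mathrm{W\text{-}CERT}(q)$ asks the same for the optimal repairs of a database with weights written in binary.

The class $\Delta_2^p$ is $\mathrm{P}^{\mathrm{NP}}$, and $\Theta_2^p$ is its restriction to logarithmically many oracle calls. Completeness refers to polynomial-time many-one reductions.

## 4 Main Results

The criterion first examines each FD set separately.

**Definition 3 (Layers).** Put $U_0=\emptyset$. While $U_{i-1}\ne U$, let $\mathcal K_i$ consist of the inclusion-minimal sets among the non-closed supersets of $U_{i-1}$.

- If there is no such set, put $\mathcal K_i=\{U\}$ and $U_i=U$.
- If there is one such set, or there are two with the same closure, let $U_i$ be that closure.
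- Otherwise stop, and call $\Sigma$ *tangled*.

If the process reaches $U$, then $\Sigma$ is *layered*. The members of $\mathcal K_i$ are the *keys* of layer $i$.

The process takes polynomial time. The minimal sets are found among the sets $U_{i-1}\cup X$ with $X\to Y$ in $\Sigma$ and $Y\not\subseteq U_{i-1}\cup X$. An FD set is layered with one key per layer exactly when it is equivalent to an lhs chain.

An atom $R$ is *inert* if every non-closed attribute set contains $J_R$. Conflicting $R$-facts then agree on $J_R$, so every optimal repair has the same projection on $J_R$ as the whole relation. Hence we can discard the FDs of inert atoms.

Suppose that all FD sets are layered after this step. For each atom $R$, take the least $h\ge1$ with $J_R\subseteq U_h$. Replace $R$ by its projections $R_1,\dots,R_h$ on $U_1,\dots,U_h$, where $R_i$ has the FDs $K\to U_i$ for $K\in\mathcal K_i$. We call the resulting query $\hat q$ the *unfolding* of $q$.

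The unfolding is a *two-key query*: the FDs of each atom $R$ are given by keys $K_R$ and $L_R$, which are equal or incomparable. We view the $R$-facts as the edges of a bipartite multigraph between $K_R$-values and $L_R$-values. Its optimal repairs are the maximum-weight matchings.

The remaining definitions concern two-key queries, with $J_R$ computed in that query. A set $Z$ of variables *contains* an attribute set if it contains all variables at those attributes. It is *closed for* an atom $S$ if it contains no key of $S$ or contains all of $\mathrm{vars}(S)$. Let $\mathrm{cl}(Z)$ be the least superset of $Z$ that is closed for all atoms. For each atom $R$, define:

- $M_R=K_R\cap L_R$;
- $W_R$, the least variable set that contains $M_R$ and is closed for all atoms other than $R$;
- $V_R$, the connected component of $\mathrm{vars}(q)\setminus W_R$ that meets $\mathrm{vars}(R)$, or $\emptyset$ if there is none.

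**Definition 4 (Attack Graph).** An atom $R$ is *pinned* if $W_R$ contains a key of $R$. It is *one-sided* if it is not pinned and one of its keys equals $J_R$. Otherwise it is *loose*.

We say that $R$ *attacks* $S\ne R$ if $V_R$ meets $\mathrm{vars}(S)$. The attack is *weak* if $R$ is not loose and $\mathrm{vars}(S)\subseteq\mathrm{cl}(\mathrm{vars}(R))$. Otherwise it is *strong*. A *strong cycle* is a directed cycle of attacks that includes a strong attack.

An atom with a single key is always pinned. If all atoms have a single key, Definition 4 gives the attack graph of [12].

**Theorem 5 (Main Theorem).** *Let $q$ be a query with arbitrary FDs.*

1. *If some non-inert atom has a tangled FD set, then $\mathrm{C\text{-}CERT}(q)$ is $\Theta_2^p$-complete and $\mathrm{W\text{-}CERT}(q)$ is $\Delta_2^p$-complete.*
2. *Otherwise, if $\hat q$ has a strong cycle, both problems are coNP-complete.*
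3. *In all remaining cases, both problems are in P.*

*The case that applies can be found in time polynomial in the size of $q$ and the FDs.*

**Example 6.** Give each of $R(A,B)$ and $S(A,B)$ the FDs $A\to B$ and $B\to A$.

- In $R(x,y)\wedge S(x,z)$, the atoms are one-sided and attack each other weakly. The problem is in P.
- In $R(x,y)\wedge S(x,y)$, the atoms are loose and attack each other. The problem is coNP-complete. This special case is essentially the disjoint matchings problem of Frieze [6].
- For $T(A,B,C)$ with $A\to B$ and $B\to C$, and a constant $c$, the one-atom query $T(c,y,z)$ is $\Theta_2^p$-complete.

***Certifiable Robustness.*** Fix a single relation with FD set $\Sigma$, and a set of at least two labels. The input of $\mathrm{C\text{-}NN}(\Sigma)$ is a labeled instance, a strict order of its facts by distance from a test point, and an integer $k\ge1$. The question is whether one label has a strict plurality among the $k$ nearest facts in every cardinality repair. If a repair has fewer than $k$ facts, all of them vote. This is the problem of [5] with cardinality repairs in place of subset repairs.

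*Bipartite Exact Matching* asks whether a bipartite graph with some red edges has a perfect matching with exactly a given number of red edges. It has a randomized polynomial-time algorithm [18].

**Theorem 7.** *Let $\Sigma$ be an FD set.*

1. *If $\Sigma$ is layered with one key per layer, then $\mathrm{C\text{-}NN}(\Sigma)$ is in P.*
2. *If $\Sigma$ is layered and some layer has two keys, then $\mathrm{C\text{-}NN}(\Sigma)$ is polynomial-time Turing equivalent to Bipartite Exact Matching.*
3. *If $\Sigma$ is tangled, then $\mathrm{C\text{-}NN}(\Sigma)$ is $\Theta_2^p$-complete, already for $k=1$.*

## 5 Tractable Cases

We first reduce to two-key queries. We then process the strongly connected components of the attack graph recursively.

### 5.1 Unfolding the Layers

**Lemma 8.** *Suppose all FD sets of $q$ are layered. Then the weight of an optimal repair is computable in polynomial time. Moreover, $\mathrm{W\text{-}CERT}(q)$ reduces to $\mathrm{W\text{-}CERT}(\hat q)$, and $\mathrm{C\text{-}CERT}(\hat q)$ reduces to $\mathrm{C\text{-}CERT}(q)$.*

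*Proof.* Let $R$ have layers $U_1,\dots,U_n$. The projections of its facts on $U_0,\dots,U_n$ form a tree whose leaves are the facts. Two facts that agree on $U_{i-1}$ but not on $U_i$ conflict exactly when they agree on a key of layer $i$.

Assign weights bottom-up. The weight of an inner node is the maximum total weight of a set of its children no two of which share a key. This is a bipartite matching computation. By induction, the weight of a node is the optimum for the facts below it.

Let $R_i$ be the set of nodes at depth $i$, with these weights. In $R_i$ only siblings can conflict. The optimal repairs of $R$ therefore arise exactly as follows: choose an optimal repair of every $R_i$, and keep the facts all of whose projections were chosen. Every inner node has a chosen child, and all attributes outside $U_h$ are private. So a repair satisfies $q$ exactly when the corresponding repairs of $R_1,\dots,R_h$ satisfy $\hat q$. This gives the first reduction.

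For the second, take unweighted relations $R_1,\dots,R_h$. For $i=2,\dots,h$, delete the facts of $R_i$ whose projection is missing from $R_{i-1}$. They occur in no embedding and conflict with no remaining fact.

Extend each fact of $R_h$ to an $R$-fact using new fresh values. Then, for $i=h-1,\dots,1$, add $R$-facts that extend members of $R_i$ by new fresh values, until all members of $R_i$ have the same positive weight in the tree. Polynomially many facts suffice, since $h$ is fixed.

The keys of layer $i+1$ properly contain $U_i$. So each added fact creates a child that conflicts with no sibling, and it raises the weight of its parent by one. It occurs in no embedding, because $J_R\not\subseteq U_i$. The original members of each $R_i$ now have equal weights, so the optimal choices among them are its cardinality repairs. ∎

### 5.2 Removing a Source Component

For the rest of this section, $q$ is a two-key query without a strong cycle. Let $\mathcal S$ be a strongly connected component of the attack graph that is not attacked from outside, and let $X$ be its set of variables.

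For a valuation $\alpha$ of $X$ with $\alpha(\mathcal S)\subseteq D$, let $q_\alpha$ consist of the other atoms with $\alpha$ substituted. Call $\alpha$ *live* if $q_\alpha$ holds in every optimal repair. The empty query is true.

The query $q_\alpha$ again has no strong cycle. Indeed, treating $X$ as constants can only enlarge closures, and it leaves every $J_R$ unchanged. So no attack is created, no atom becomes loose, and weak attacks remain weak. Up to renaming constants there are finitely many queries $q_\alpha$. By induction on the number of atoms, we can compute the live valuations in polynomial time.

A *class* of $R$ consists of all $R$-facts with given values on $M_R$. Different classes do not conflict, so an optimal repair selects an optimal matching in each class independently.

**Lemma 9.** *The query $q$ is certain if and only if every optimal repair of the relations in $\mathcal S$ contains $\alpha(\mathcal S)$ for some live $\alpha$.*

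*Proof.* Sufficiency is immediate. For necessity, let $r_0$ be an optimal repair of those relations that contains no live valuation. We consider only optimal repairs $r$ of $D$ that extend $r_0$. Let $A(r)$ be the set of restrictions to $X$ of the embeddings in $r$.

Take $r$ with $A(r)$ inclusion-minimal, and suppose $\alpha\in A(r)$. Since $\alpha$ is not live, some repair $s$ has $\alpha\notin A(s)$. Among the repairs with the same set $A(r)$, choose $r$ to agree with $s$ on as many classes as possible.

Let $\theta$ be an embedding in $r$ that extends $\alpha$. Some atom $R\notin\mathcal S$ has $\theta(R)\notin s$. Obtain $r'$ from $r$ by adopting the matching of $s$ in the class of $\theta(R)$.

Let $\theta'$ be an embedding in $r'$ that is not an embedding in $r$. It agrees with $\theta$ on $M_R$. Both use the consistent database $r$ outside $R$, so they agree on $W_R$. Consider the valuation that equals $\theta$ on $V_R$ and $\theta'$ elsewhere. It maps $R$, and every atom meeting $V_R$, as $\theta$ does. It maps the other atoms as $\theta'$ does. Hence it is an embedding in $r$. It agrees with $\theta'$ on $X$, because $V_R$ misses $X$.

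Thus $A(r')\subseteq A(r)$, and $r'$ is closer to $s$. This is a contradiction, so $A(r)=\emptyset$. ∎

If $\mathcal S$ is a single atom, the condition is easy to test. Delete the facts of the live valuations and check whether the maximum weight of a matching drops.

### 5.3 Components with Weak Cycles

We use the following theorem of Koutris and Wijsen [12]: *if every atom has a single key and there is no strong cycle, then certainty under subset repairs is in P.*

**Proposition 10.** *If $|\mathcal S|\ge2$, the condition of Lemma 9 can be tested in polynomial time.*

*Proof.* Every attack inside $\mathcal S$ is weak. Hence every atom of $\mathcal S$ is pinned or one-sided, and $X\subseteq\mathrm{cl}(\mathrm{vars}(R))$ for all $R\in\mathcal S$. Name the keys so that $W_R$ contains $K_R$ for pinned atoms, and $K_R=J_R$ for one-sided atoms. In this proof, both terms refer only to atoms of $\mathcal S$.

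Fix an optimal repair $s$ of the relations outside $\mathcal S$. Every live valuation extends to an embedding that uses $s$ on those relations. We look for optimal repairs of the relations in $\mathcal S$ that avoid all live valuations.

**Step 1: short lists of matchings.** For each class of each pinned atom $R$, we compute a list of optimal matchings. For every fact we list one that contains it, if there is one. For every $K_R$-vertex we list one that leaves it uncovered, if there is one.

It suffices to use listed matchings. To see this, take repairs that avoid all live valuations, and fix a class of $R$. Consider the live valuations whose $R$-fact lies in this class and whose other facts lie in the repairs. Their extensions agree on $M_R$ and are consistent outside $R$, so they agree on $K_R$. Only the edge selected at this one vertex matters. Some listed matching selects the same edge there, or also selects none. We make this replacement one class at a time.

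**Step 2: patterns.** Let $X^\circ$ be $X$ without the private variables of the one-sided atoms. A *pattern* consists of the restriction to $X^\circ$ of a live valuation $\alpha$, together with a listed matching containing $\alpha(R)$ for each pinned $R$. A pattern *uses* one class of each pinned atom and one $K_R$-vertex of each one-sided atom.

A choice of listed matchings *selects* a pattern if it includes all matchings of the pattern. The repairs contain a live valuation exactly when some selected pattern has all its vertices covered. Here we use $K_R=J_R$: it does not matter which edge covers the vertex.

We claim that the FDs of the atoms that are not one-sided derive all of $X^\circ$ from $M_R$ if $R$ is pinned, and from $K_R$ if $R$ is one-sided. With all FDs available this is clear. For a one-sided atom $S$, the key $K_S$ derives only private variables of $S$. The key $L_S$ includes a private variable, so it becomes available only after $K_S$. Hence the FDs of $S$ are not needed, which proves the claim.

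The claim has the following consequence.

> (∗) Two distinct patterns that use a common class or a common vertex prescribe different matchings for some class.

Otherwise their pinned facts are mutually consistent. Their extensions through $s$ then agree on a set that is closed for all atoms that are not one-sided. By the claim they agree on $X^\circ$. So they use the same classes with the same matchings, and they are equal.

**Step 3: components of patterns.** Join two patterns if they use a common class. By (∗), different connected components use disjoint classes and disjoint vertices.

*For every pattern $p$, some choice selects no other pattern of its component.* Order the component starting from $p$, so that every later pattern has an earlier neighbor. Give each class the matching of the first pattern that uses it. Let $p'\ne p$, and let $p''$ be its earliest neighbor. By (∗), they disagree on some class. Every other user of that class is a neighbor of $p'$, so $p''$ is its first user. Hence $p'$ is not selected.

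Call a component *forced* if every choice selects at least one of its patterns. We test this with an auxiliary query. It has a new variable $m_R$ for each pinned $R$, ranging over names of listed matchings, and the following atoms:

- for each pinned $R$, a *choice atom* on $M_R$ and $m_R$, with key $M_R$, which stores the lists;
- for each pinned $R$, an atom on $m_R$ and the attributes of $R$, which stores the edges of the listed matchings and has the keys $\{m_R\}\cup K_R$ and $\{m_R\}\cup L_R$;
- the atoms outside $\mathcal S$ with their keys, which store $s$;
- an atom on $X^\circ$ and all $m_R$, whose key is its full attribute set, which stores the patterns of the component.

The relations of the second and third kind satisfy their keys. We enter each of them twice for each key, under distinct names and with only that key. These copies attack nothing, since each has a duplicate with the same FD. The last atom also attacks nothing. The FDs of the auxiliary query imply those of the pinned atoms, so by the claim the keys of the choice atoms determine one another. Thus there is no strong cycle, and the algorithm of [12] applies. The auxiliary query is certain exactly when the component is forced.

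**Step 4: one global matching.** By Step 3, we can avoid all live valuations exactly when the one-sided relations have optimal matchings that leave uncovered a vertex of some pattern in each forced component.

Let $N$ be the number of forced components. Take the disjoint union of the graphs of the one-sided relations, and let $w$ be its maximum matching weight. Multiply all weights by $N+1$. For each forced component, add a new vertex, joined by edges of weight $1$ to the vertices used by its patterns. The graph is still bipartite, and the new vertices have disjoint neighborhoods. The required matchings exist exactly when this graph has a matching of weight $(N+1)w+N$. ∎

Lemmas 8 and 9 and Proposition 10 prove part 3 of Theorem 5.

## 6 Hardness Results

Once the optimal weight is known, an optimal repair that falsifies $q$ is an NP witness. In part 2 of Theorem 5, Lemma 8 computes this weight, so both problems are in coNP. In general, binary search with an NP oracle computes it. This gives the upper bounds in part 1.

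### 6.1 Strong Cycles

Here $q$ is a two-key query. We use one elementary observation. If $W$ is closed for $S$ and $V$ is a connected component of $\mathrm{vars}(q)\setminus W$, then the complement $\overline V$ is also closed for $S$. The reason is that an atom meeting $V$ has all its variables in $V\cup W$. In particular, if $V$ meets $\mathrm{vars}(S)$, then $\overline V$ contains no key of $S$.

**Lemma 11.** *If $q$ has a strong cycle, then two atoms attack each other and one of the two attacks is strong.*

*Proof.* Suppose that $R$ attacks $S$, that $S$ attacks $T\neq R$, and that $S$ does not attack $R$. The complement of $V_R\cup V_S$ contains $M_R$, contains no key of $S$, and is closed for all atoms other than $R$ and $S$. So it contains $W_R$. The set $V_R\cup V_S$ is connected through $S$. Hence $V_S\subseteq V_R$, and $R$ attacks $T$.

We show by induction on the length that the atoms of a cycle are connected by mutual attacks. This is clear if every attack on the cycle is mutual. Otherwise take consecutive atoms $R,S,T$ such that $S$ does not attack $R$. Then $R$ attacks $T$, so the atoms other than $S$ form a shorter cycle. If $T$ attacks $S$, we are done. If not, $S$ attacks the successor of $T$, so $S$ and $R$ also lie on a shorter cycle.

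If all mutual attacks were weak, no atom on a cycle would be loose, and all atoms on it would have the same closure. Every attack on the cycle would then be weak. ∎

**Proposition 12.** *If $q$ has a strong cycle, then $\mathrm{C\text{-}CERT}(q)$ is coNP-hard.*

*Proof.* Let $R$ and $S$ attack each other, with a strong attack from $R$ to $S$. If $R$ is loose, put $V=V_R$. Otherwise let $V$ be the component of $\mathrm{vars}(q)\setminus\mathrm{cl}(\mathrm{vars}(R))$ that meets $\mathrm{vars}(S)$. In both cases $V\subseteq V_R$, the set $V$ meets $\mathrm{vars}(S)$, and $\overline V$ is closed for all atoms.

We reduce from Monotone SAT [7], in which the literals of each clause all have the same sign. We may assume that every propositional variable occurs with both signs.

**Step 1: the embeddings.** For each occurrence of a propositional variable $i$ in a clause $j$, define a valuation $\theta_{ij}$. The value $\theta_{ij}(x)$ records the name $x$, and in addition

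- $i$, if $x\in V_S$;
- the sign of $j$, if $x\in V_R$;
- $j$, if $x\in V$.

Start with the database $\bigcup\theta_{ij}(q)$. Two of these valuations agree on an intersection of some of $\overline{V_S}$, $\overline{V_R}$ and $\overline V$. So all relations other than $R$ and $S$ are consistent. Moreover, $R$-facts with different $i$ share no key, and $S$-facts with different $j$ share no key.

The $\theta_{ij}$ are the only embeddings. By connectivity, an embedding records a single $i$ throughout $V_S$, a single sign throughout $V_R$, and a single $j$ throughout $V$. The atom $S$ meets all three sets, so these data come from one occurrence.

The new values introduced below are fresh, and different gadgets use different new values.

**Step 2: clauses.** Fix a clause, and let $t_1,\dots,t_n$ be its $S$-facts. They are distinct, and any two agree exactly on the constants and on $W_S$. We arrange that every cardinality repair keeps at least one of them, and that each is the only one kept in some cardinality repair.

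If $S$ is pinned, these facts share a key and the property already holds. Otherwise they are disjoint edges in one class. Since $S$ attacks another atom, $J_S\not\subseteq M_S$. So some key, say $L_S$, does not contain $J_S$. Add $n-1$ new $K_S$-vertices to the class. Join each to all $n$ of the $L_S$-vertices, by facts with fresh values outside $L_S$. These facts occur in no embedding. The maximum matchings are those that cover all $n$ of the $L_S$-vertices, which gives the property.

**Step 3: variables.** Fix $i$. Call an occurrence $(i,j)$ *dropped* if the repair keeps no fact agreeing with $\theta_{ij}(R)$ on $J_R$. We arrange that a cardinality repair can drop all positive occurrences, or all negative ones, but never one of each sign. There are three cases.

*(a) $R$ is not loose.* Then $V$ misses $\mathrm{vars}(R)$, so there are just two $R$-facts for $i$, one per sign. Apply the construction of Step 2 to them, with $R$ in place of $S$.

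*(b) $R$ is loose and no key contains $J_R$.* The facts $\theta_{ij}(R)$ are disjoint edges in one class. Arrange them on one cycle, traversing positive edges from the $K_R$-side to the $L_R$-side and negative edges in the opposite direction. Connect consecutive edges by paths of length two or three through new vertices of the class. Every added edge has a new endpoint, and we give it fresh values outside the two keys. It then has fresh values everywhere outside one of the keys, so it occurs in no embedding. The cycle is even and has exactly two maximum matchings. One drops exactly the positive occurrences, and the other exactly the negative ones.

*(c) $R$ is loose and, say, $J_R\subsetneq K_R$.* Now both keys include a private attribute, and $L_R\cap J_R\subseteq M_R$. Remove the facts $\theta_{ij}(R)$. For every pair of a positive and a negative occurrence of $i$, insert two facts instead. They have the $J_R$-values of the two occurrences, and they share new values on all private attributes. These two facts agree on $L_R$, and facts of different pairs share no key. So a cardinality repair keeps exactly one fact from each pair, chosen freely. The embeddings change only in the private variables of $R$.

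**Step 4: correctness.** In a falsifying repair, every clause keeps some fact $\theta_{ij}(S)$, and that occurrence must be dropped. By Step 3, some assignment makes all dropped literals true, and it satisfies the formula. Conversely, given a satisfying assignment, drop the true occurrences. In each clause, keep the $S$-fact of just one true occurrence. The resulting cardinality repair falsifies $q$. ∎

Together with Lemma 8, this proves part 2 of Theorem 5.

### 6.2 Tangled Dependencies

Let $\mathrm{opt}(G)$ be the maximum weight of an independent set of a graph $G$. We use the same notation for an instance, through its conflict graph.

With unit weights, deciding whether $\mathrm{opt}(G_1)\ge\mathrm{opt}(G_2)$ is $\Theta_2^p$-complete. This is the vertex cover comparison problem of [21], after padding the graphs to equal size.

With binary weights, the comparison is $\Delta_2^p$-hard. By Krentel [14], it is $\Delta_2^p$-hard to decide whether $x_n$ is true in the satisfying assignments of a satisfiable CNF formula $\varphi$ that maximize $x_1\cdots x_n$ lexicographically. Take the standard graph with an edge per variable, a clique per clause, and an edge from each clause vertex to the opposite literal. Give every vertex weight $2^n$, and add $2^{n-i}$ to the literal $x_i$ on its variable edge. Now compare the graphs of $\varphi\wedge x_n$ and $\varphi\wedge\neg x_n$.

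A vertex $v$ is *critical* if $\mathrm{opt}(G-v)<\mathrm{opt}(G)$, that is, if it lies in every optimal independent set. Testing this is equally hard. Add an isolated vertex $v$ of weight $1$ to $G_1$, and join the result completely to $G_2$. Then $v$ is critical exactly when $\mathrm{opt}(G_1)\ge\mathrm{opt}(G_2)$.

We use the well-known operation of *splitting* a vertex $u$. It replaces $u$ by a path $u',m,u''$ of three vertices, each with the weight $w(u)$, and attaches each old neighbor to one of $u'$ and $u''$. This raises the optimum by exactly $w(u)$, since taking both $u'$ and $u''$ corresponds to taking $u$. Subdividing an edge twice is a special case.

Splitting a vertex other than $v$ preserves whether $v$ is critical. We can also *move* $v$: split it with all neighbors attached to $v'$, and designate the leaf $v''$ instead. The new graph has optimum $\mathrm{opt}(G)+w(v)$. Without $v''$, it has optimum $\mathrm{opt}(G-v)+w(v)$. So $v''$ is critical exactly when $v$ was.

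**Lemma 13.** *Let $\Sigma$ be tangled. There are two or three attribute sets $X_i$, with closed intersection $C$, such that the following holds. Given a graph $G$, a vertex $v$ and an index $j$, we can construct in polynomial time an instance $I$ and a fact $f\in I$ such that:*

1. *the conflict graph of $I$ arises from $G$ by splittings;*
2. *$f$ is a leaf, and it is critical exactly when $v$ is;*
3. *all facts agree on $C$, and $f$ agrees with every other fact only within $X_j$.*

*Proof.* Suppose Definition 3 stops at $U_{h-1}$. We take the $X_i$ from $\mathcal K_h$. Every proper subset of an $X_i$ that contains $U_{h-1}$ is then closed. We begin by moving $v$, so that it is a leaf.

*Case 1: two members of $\mathcal K_h$ have different closures.* Name them so that $X_2\not\subseteq X_1^+$. Subdivide every edge twice. Give an original vertex $u$ the coordinates $(u,u,u)$. Give the subdivision vertex next to $u$ on the edge $e$ the coordinates $(u,*,e)$. In the fact for a vertex, an attribute $A$ records the first coordinate if $A\notin X_2$, the second if $A\notin X_1$, and the third if $A\notin X_1^+$.

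Adjacent vertices agree exactly on $X_1$ or on $X_2$, so they conflict. All other pairs agree exactly on $X_1^+$, on $X_1^+\cap X_2$, or on $X_1\cap X_2$, and these sets are closed.

For $j=1$, let $f$ be the fact of $v$, whose second coordinate is unique. For $j=2$, move $v$ once more. Give the two new vertices the coordinates $(v,*,e_0)$ and $(v_0,*,e_0)$, where $e_0$ and $v_0$ are new. Let $f$ be the second of them, whose first coordinate is unique.

*Case 2: $\mathcal K_h$ has three members $X_1,X_2,X_3$.* Split vertices until all degrees are at most three. At each vertex, assign distinct colors from $\{1,2,3\}$ to the ends of the incident edges, using color $j$ at $v$. Replace every edge by a path of length $5$, $7$ or $9$ that is colored cyclically and has the prescribed colors at both ends. One of these lengths works, because they cover all residues modulo $3$.

Incident edges now have distinct colors. A path with at most two colors has at most four edges, and every cycle has at least fifteen.

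Give the attributes in $C$ a constant value. For any other attribute $A$, let the value at a vertex be its connected component in the subgraph formed by the colors $\{i:A\in X_i\}$. Two vertices that agree outside $C$ are joined by a unique path of at most four edges. They agree exactly on the intersection of the $X_i$ over the colors of this path. This set is non-closed exactly when the path is a single edge. Let $f$ be the fact of $v$. ∎

**Proposition 14.** *If some non-inert atom $R$ has a tangled FD set, then $\mathrm{C\text{-}CERT}(q)$ is $\Theta_2^p$-hard and $\mathrm{W\text{-}CERT}(q)$ is $\Delta_2^p$-hard.*

*Proof.* We will construct an $R$-relation with a distinguished fact $t$. To complete the database, fix a valuation $\theta$, and let each other relation $S$ consist of the single fact $\theta(S)$. Rename the values of $R$ injectively in each column, so that $t=\theta(R)$ and all other values are fresh. A repair then satisfies $q$ exactly when it contains a fact that agrees with $t$ on $J_R$.

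Since $R$ is not inert, some minimal non-closed set $Y$ does not contain $J_R$. We distinguish two cases, using the sets from Lemma 13.

*Suppose $Y\not\subseteq X_j$ for some $j$.* Apply the lemma to $(G,v,j)$. Add a fact $t$ of weight $1$ that agrees with $f$ on $Y$ and has new values elsewhere. It agrees with every other fact on a proper subset of $Y$, so it conflicts only with $f$. No other fact agrees with $t$ on $J_R$. Hence $q$ is certain exactly when $\mathrm{opt}(I-f)+1>\mathrm{opt}(I)$, that is, when $v$ is not critical. Both complexity classes are closed under complement.

*Suppose $Y\subseteq C$.* Apply the l3emma to $G_1$ and $G_2$, with arbitrary choices of $v$ and $j$. Let the resulting instances $I_1,I_2$ share their values on $Y$ and use disjoint values elsewhere. Then every fact of $I_1$ conflicts with every fact of $I_2$.

Pad the instances with facts that agree with their own instance exactly on $C$. These have no conflicts within that instance. The splittings changed the optima by known amounts, so we can arrange, for some $d$, that
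$$\mathrm{opt}(I_1)=\mathrm{opt}(G_1)+d+1,\qquad \mathrm{opt}(I_2)=\mathrm{opt}(G_2)+d,$$
and that $I_1$ contains a padding fact $t$. Every optimal repair of $I_1$ contains $t$, and no fact of $I_2$ agrees with $t$ on $J_R$. So $q$ is certain exactly when $\mathrm{opt}(G_1)\ge\mathrm{opt}(G_2)$.

In both cases, unit weights in the graphs give unit weights in the database. ∎

This completes the proof of Theorem 5. Its criterion requires only polynomially many closure and reachability computations.

## 7 Certifiable Robustness Revisited

We now return to nearest neighbor classification.

*Proof of Theorem 7.* **Algorithms.** Let $\Sigma$ be layered. All cardinality repairs have the same size, and we may assume that it is at least $k$. Fix distinct labels $\ell,\ell'$ and a threshold $\tau$. The *profile* of a set of facts consists of four numbers: its size, the number of its facts among the first $\tau$ in the order, and how many of the latter have label $\ell$ and label $\ell'$. The label $\ell$ fails to be certain exactly when, for some $\ell'$ and $\tau$, a cardinality repair has $k$ facts among the first $\tau$, with $\ell'$ at least as frequent among them as $\ell$.

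For each node of the tree in Lemma 8, we compute the profiles of the cardinality repairs of the facts below it. There are polynomially many profiles. At a layer with one key, this takes unions and sums of sets of profiles, which proves part 1.

At a layer with two keys, replace each child by parallel edges, one for each of its profiles. We must decide which total profiles of optimal size are attained by a matching. Encode profiles as integers in base $|D|+1$, so that all weights are polynomially bounded. Balance the two sides and add a zero-weight edge between every pair of opposite vertices, so that every matching extends to a perfect one. Finally, replace an edge of weight $c$ by a path of $2c+3$ edges, and color $c$ of its odd-numbered edges red. Each question is now an instance of Bipartite Exact Matching.

**Reduction from Exact Matching.** Suppose a layer has two keys $K,L$. Represent an edge of a simple bipartite graph by a fact that has a constant on $K\cap L$, the left endpoint on $K\setminus L$, the right endpoint on $L\setminus K$, and the edge itself elsewhere. Since $K\cap L$ is closed, the cardinality repairs are the maximum matchings.

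Take a graph with $m$ red edges and a target $\rho\le m$. We may assume that it has a perfect matching. Subdivide each red edge twice, and label the two outer edges $0$ and $1$. These $2m$ edges come first in the order. Next come $m+1$ pairs of new isolated edges, and then all other edges. Put $k=2m+2$.

A perfect matching with $r$ red edges receives $2r$ evenly divided votes, followed by the votes of the first $m+1-r$ pairs. Label the pairs so that, after $j\ge1$ pairs, label $1$ leads by $0$ if $j=m+1-\rho$, and by $2$ otherwise. This is possible because a pair can change the lead by $-2$, $0$ or $2$. The prediction is robust exactly when no perfect matching has $\rho$ red edges. This proves part 2.

**Tangled FDs.** Take $I$ and $f$ from Lemma 13. Make $f$ the nearest fact, label it $1$, and label all other facts $0$. Being a leaf, $f$ lies in some cardinality repair. So the $1$-NN prediction is robust exactly when $f$ is critical. Membership in $\Theta_2^p$ follows by binary search, as in Section 6. ∎

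***Training on Joins.*** Let the training set be the answer set of a self-join-free conjunctive query $q(\bar x)$. The input gives a database $D$, labels and a strict distance order on $q(D)$, and a label $\ell$. We ask whether every cardinality repair predicts $\ell$, where an empty training set predicts nothing. Let $q^F$ be the Boolean query $\exists\bar x\,(q(\bar x)\wedge F(\bar x))$, for a new relation $F$ without FDs.

**Corollary 15.** *For $k=1$, this problem is in P, coNP-complete, or $\Theta_2^p$-complete according to the case of Theorem 5 for $q^F$. In the tractable case, it is in P for every fixed $k$.*

*Proof.* For hardness, give the answers in $F$ the label $\ell$ and put them first. Give the other answers a different label. The coNP and $\Theta_2^p$ upper bounds follow as in Section 6.

For the algorithm, enumerate the sets of at most $k$ answers whose vote $\ell$ does not win, together with one embedding per answer. Require the facts of these embeddings to be consistent, delete all facts that conflict with them, and check that the optimum is unchanged. The cardinality repairs of the remainder are then exactly the original ones that contain these facts.

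Put into $F$ all other answers that are nearer than the farthest chosen answer. If fewer than $k$ answers were chosen, put all other answers into $F$. The chosen set is the neighborhood in one of these repairs exactly when $q^F$ is not certain. ∎

## 8 Conclusion

We classified certainty under cardinality repairs and weighted optimal repairs for all FDs and all self-join-free conjunctive queries. The layers of the FDs and the non-private attributes determine whether the problem is $\Theta_2^p$-complete. In the other cases, an attack graph built on intersections of keys separates P from coNP-complete. Our results do not cover self-joins, foreign keys, or subset repairs under arbitrary FDs. Another natural next step is to extend Corollary 15 to the setting where $k$ is part of the input.
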